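# The Exact Trade-off between Energy and Recharge Rate in Offline Speed Scaling with a Solar Cell

Claude

*Autonomous unpublished manuscript*

**Abstract.** A speed-scalable processor must finish jobs by their deadlines, using a battery that is recharged at a constant rate. Bansal, Chan and Pruhs showed that the schedule of least energy needs at most twice the optimal recharge rate. We determine exactly how much energy it costs, in the worst case, to improve this factor. For every convex, strictly increasing power function with $P(0)=0$, we give a lower bound using two jobs and an offline schedule that matches it. Over all such power functions, a factor $\rho\in(1,2]$ for the recharge rate costs a factor of exactly $\rho^2/(4(\rho-1))$ in energy. In particular, the best factor for both objectives at once is $4/3$. For $P(s)=s^\alpha$, an optimal recharge rate costs a factor of exactly $(1-(\alpha-1)\alpha^{-\alpha/(\alpha-1)})^{-1}$ in energy. These bounds are tight for an initially empty battery of any positive capacity, and the upper bounds hold for any initial charge.

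## 1 Introduction

A device that runs on harvested energy has two natural costs. One is the total energy that its processor draws. The other is the size of the solar cell needed to keep it running. Speed scaling can reduce both, but they favor different schedules. Energy is saved by spreading work evenly over time. A small solar cell may instead require the processor to postpone work, so that the battery can charge before an urgent job arrives.

Bansal, Chan and Pruhs [1] introduced the second objective, under the name *recharge rate*, in the deadline model of Yao, Demers and Shenker [8]. They proved that the energy optimal schedule, called YDS, is a 2-approximation for it. They took this as evidence that good schedules for batteries are also good schedules for solar cells.

We ask how far this guarantee can be improved. If the solar cell is less than twice the smallest possible size, how much energy must be wasted? How close can a single schedule come to both optima?

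### 1.1 Related Results

The YDS schedule minimizes energy for every convex power function [8]. For $P(s)=s^\alpha$, [1] expressed the minimum recharge rate as a convex program, characterized its optimal solutions, and showed that the online algorithm BKP is constant competitive. It also showed that the factor 2 is tight for YDS, using one long job and one short urgent job. Our lower bound instances generalize that example.

Barcelo, Kling, Nugent and Pruhs [2] gave a combinatorial polynomial time algorithm for the minimum recharge rate with well-separated discrete speeds. It starts from YDS and lowers the rate by moving work along chains of jobs. They give an example in which this increases the energy. Our exchange arguments are of the same kind as those in [1, 2]. Both papers assume unlimited battery capacity. We know of no earlier bound on the energy needed for any rate factor below 2. Throughput under energy harvesting has been studied in a different model [6].

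Stein and Wein [7] studied the existence of schedules that are good for two objectives at once, namely makespan and weighted completion time. Our main theorem resembles Roughgarden's theorem that the price of anarchy in selfish routing is determined by two-link networks [5]; see also [3]. One endpoint of our trade-off is the constant from that theorem, although our proofs use no result about routing.

### 1.2 Our Results

Call a pair $(\rho,c)$ *achievable* if every instance has a schedule within a factor $\rho$ of the optimal recharge rate and within a factor $c$ of the optimal energy. The result of [1] is that $(2,1)$ is achievable.

In Section 2 we define a quantity $F_P(\rho)$ as an explicit supremum over three real parameters. Sections 3 and 4 show that, for every convex, strictly increasing $P$ with $P(0)=0$,
$$(\rho,c)\text{ is achievable}\quad\Longleftrightarrow\quad c\ge F_P(\rho).$$
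This holds for an initially empty battery of any positive capacity. The upper bound also holds for any initial charge.

In Section 5 we evaluate the trade-off.

- For $1<\rho\le2$, the supremum of $F_P(\rho)$ over all $P$ is $\rho^2/(4(\rho-1))$. So $(4/3,4/3)$ is always achievable, and no smaller common factor works for all $P$.
- For $P(s)=s^\alpha$, the value at $\rho=1$ is $(1-(\alpha-1)\alpha^{-\alpha/(\alpha-1)})^{-1}$. This is $4/3$ for $\alpha=2$ and about $1.626$ for $\alpha=3$, and it grows like $\alpha/\ln\alpha$.
- For $P(s)=s^\alpha$ and $\rho=1+\delta$, the worst value over all $\alpha$ is asymptotic to $\ln(1/\delta)/\ln\ln(1/\delta)$ as $\delta\to0$. For fixed $\alpha$ and $\rho=2-\epsilon$, the value is $1+\Theta(\epsilon^3)$.
- For $P(s)=s^3$, the best common factor lies between $1.1$ and $1.125$.

Unlike YDS, our schedules depend on $P$. In Section 6 we show that this is necessary. A rule that ignores $P$ cannot guarantee a rate factor below 2 for all power functions, whatever energy it uses.

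### 1.3 Formal Problem Statement

A *power function* is a convex, strictly increasing function $P:[0,\infty)\to[0,\infty)$ with $P(0)=0$. It is therefore continuous and invertible. An instance is a finite set of jobs. Job $j$ has a size $w_j>0$ and a window $[r_j,d_j]$ with $0\le r_j<d_j$. A schedule processes every job within its window, on one processor and with preemption. Running at speed $s$ draws power $P(s)$. We write $E(J)$ for the energy used in a time interval $J$, and $E^*$ for the least total energy of any schedule.

The battery has a capacity $C\in(0,\infty]$ and a finite initial charge $B\in[0,C]$. At recharge rate $R$, the *budget* of an interval $J$ is
$$H(J)=\begin{cases}B+R|J|&\text{if $J$ starts at time }0,\\ C+R|J|&\text{otherwise.}\end{cases}$$
The charge at time $t$ is the infimum of $H(J)-E(J)$ over intervals ending at $t$. So a schedule is *feasible at rate $R$* if $E(J)\le H(J)$ for all $J$. The model of [1], which we call the *standard model*, has $B=0$ and $C=\infty$.

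For real $\rho,c\ge1$, the pair $(\rho,c)$ is *achievable* if every instance with a feasible schedule at a rate $R>0$ has a schedule that is feasible at rate $\rho R$ and uses energy at most $cE^*$. The battery is the same for both schedules. We write $\delta=\rho-1$ throughout.

## 2 Preliminaries

**Slots.** Cut time at 0 and at all release times and deadlines. The bounded pieces are *slots*, and slot $k$ has length $\ell_k$. A *block* is a nonempty union of consecutive slots. An *allocation* $S$ assigns work $S_{jk}\ge0$ of job $j$ to each slot $k$ in its window, with $\sum_kS_{jk}=w_j$. We view it as the schedule with constant speed $s_k=\sum_jS_{jk}/\ell_k$ in slot $k$.

By convexity, replacing a schedule by its allocation does not increase the energy of any slot. For an allocation, $E(J)-R|J|$ is linear in each endpoint of $J$ within a slot. Since $0\le B\le C$, an allocation is feasible as soon as every block meets its budget. Hence an instance that is feasible at rate $R$ has a feasible allocation.

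**The YDS schedule.** Let $Q(S)=\sum_k\ell_ks_k^2$, and let $Y$ be an allocation minimizing $Q$, with speeds $y_k$. The YDS schedule minimizes energy for every convex power function [8]. The minimizing speeds for $s^2$ are unique, so $Y$ has the speeds of YDS and uses energy $E^*$.

If $Y$ runs a job in slot $i$, and slot $k$ is in the window of that job, then
$$y_i\le y_k. \tag{1}$$
Otherwise, moving a little of the job from $i$ to $k$ would decrease $Q$.

**The trade-off function.** Fix $\rho\ge1$. For $0\le a<b$ and $0<T<1$, put
$$m=Ta+(1-T)b,\qquad h=T\,(P(b)-P(a)),$$
$$u=\min\{m,\;P^{-1}(P(a)+\delta P(b))\},\qquad v=\frac{m-Tu}{1-T}.$$
Then $a\le u\le m\le v\le b$. Define
$$\Phi(a,b,T)=\frac{h+TP(u)+(1-T)P(v)}{h+P(m)},\qquad F_P(\rho)=\sup_{a,b,T}\Phi(a,b,T). \tag{2}$$
Convexity gives $\Phi\ge1$, and $\Phi=1$ if $u=m$. If $u<m$, then
$$h+TP(u)=\rho\,TP(b). \tag{3}$$

## 3 A Lower Bound from Two Jobs

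In the following instance, a long job is interrupted at time $T$ by a short job that needs energy $h$. Energy is saved by running the long job at the steady speed $m$. The battery forces it to run at speed $u$ before the interruption and at speed $v$ afterwards.

**Theorem 1.** *Let $B=0$ and $C\in(0,\infty]$. If $(\rho,c)$ is achievable for $P$, even just on instances with two jobs, then $c\ge F_P(\rho)$.*

*Proof.* First let $C=\infty$. Fix $a,b,T$ and a small $\eta>0$, and put $R=P(b)$. Job 1 has window $[0,1+\eta]$ and size $m$. Job 2 has window $[T,T+\eta]$ and size $\eta P^{-1}(h/\eta)$. Job 2 costs energy $h$ when run at constant speed over its window, and at least $h$ in any schedule.

Run job 1 at speed $a$ until time $T$, then run job 2, and then run job 1 at speed $b$. The power is below $R$ until time $T$. The energy used by time $T+\eta$ is $TP(a)+h=RT$, and afterwards the power is $R$. So the instance is feasible at rate $R$. Running job 1 at speed $m$ on both sides of job 2 shows that $E^*\le h+P(m)$.

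Now take a schedule that is feasible at rate $\rho R$ and has energy at most $cE^*$. Let $q\in[0,m]$ be the work it does on job 1 by time $T+\eta$. Applying Jensen's inequality to each job separately gives
$$h+(T+\eta)P\Big(\frac q{T+\eta}\Big)\le\rho R\,(T+\eta),$$
$$h+(T+\eta)P\Big(\frac q{T+\eta}\Big)+(1-T)P\Big(\frac{m-q}{1-T}\Big)\le c\,(h+P(m)).$$
Let $\eta\to0$ along a sequence on which $q/T$ converges to some $u'$. We obtain $P(u')\le P(a)+\delta P(b)$ and
$$h+TP(u')+(1-T)P\Big(\frac{m-Tu'}{1-T}\Big)\le c\,(h+P(m)).$$
The left side is convex in $u'$ and has a minimum at $u'=m$. Subject to the bound on $P(u')$, it is therefore minimized at $u'=u$. Hence $\Phi(a,b,T)\le c$.

For finite $C$, scale all times and sizes down by a common factor, until the rate-$R$ schedule above uses total energy at most $C$. That schedule is then feasible. The rest of the argument used only intervals starting at time 0, so it is unchanged. □

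In the standard model the instances can be made integral, as in [1]. By continuity we may take $a,b,T,\eta$ rational and round the size of job 2 down slightly. We then multiply all times and sizes by a common denominator.

## 4 A Matching Schedule

We now show that no instance is worse than those of Section 3. We decompose the difference between YDS and a feasible schedule into transfers of work, and treat each transfer as a copy of job 1. The slots where the two schedules have equal speed will together play the part of job 2.

Fix any $B$ and $C$, and an instance that is feasible at rate $R$. The allocations feasible at rate $R$ form a nonempty compact set. Let $X$ minimize $Q$ over this set, and let $x_k$ be its speeds. A block is *tight* if $X$ uses exactly its budget at rate $R$. Let $U$ be the set of slots that lie in tight blocks.

**Lemma 1.** $\sum_{k\in U}\ell_k\,(P(x_k)-R)\ge0$.

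*Proof.* Suppose two tight blocks $J$ and $J'$ share a slot. Then
$$H(J)+H(J')=H(J\cup J')+H(J\cap J'),$$
and the same identity holds for the energy of $X$. Since $X$ is feasible, $J\cup J'$ is tight. Thus the maximal tight blocks partition $U$. Each such block $J$ uses energy $H(J)\ge R|J|$. □

Draw an arc from slot $k$ to slot $i$ if $X$ runs in $k$ a job whose window contains $i$. Say that $i$ is *reachable* from $k$ if a directed path, possibly empty, leads from $k$ to $i$. Since windows are intervals, the slots reachable from $k$ form a block.

**Lemma 2.** *If $i$ is reachable from $k$ and $x_i<x_k$, then $i\in U$ and $P(x_k)\le R$.*

*Proof.* We first claim that some tight block contains $i$ but not $k$. Move a small amount of work along each arc of a simple path from $k$ to $i$. This lowers the speed in $k$, raises the speed in $i$, and leaves all other speeds unchanged. Since $x_i<x_k$, it decreases $Q$. By convexity, it does not increase the combined energy of $i$ and $k$.

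So only blocks containing $i$ but not $k$ can gain energy. If none of them were tight, a small enough move would preserve feasibility, contrary to the choice of $X$. This proves the claim, and hence $i\in U$.

Now walk along the time axis from $k$ towards $i$, and let $i'$ be the first slot with $x_{i'}<x_k$. It is reachable from $k$. By the claim, some tight block $J$ contains $i'$ but not $k$. Let $k'$ be the slot adjacent to $J$ on the side of $k$. The walk visits $k'$ before $i'$, so $x_{k'}\ge x_k$. Adding $k'$ to $J$ raises the budget by at most $R\ell_{k'}$, because $B\le C$. As $J$ is tight and $X$ is feasible, we get $P(x_k)\le P(x_{k'})\le R$. □

Call a slot $k$ a *source* if $x_k<y_k$, a *sink* if $x_k>y_k$, and *neutral* otherwise. We define a flow on the bipartite graph of slots and jobs. If $Y_{jk}>X_{jk}$, send $Y_{jk}-X_{jk}$ from slot $k$ to job $j$. If $X_{jk}>Y_{jk}$, send $X_{jk}-Y_{jk}$ from job $j$ to slot $k$.

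Flow is conserved at every job, and the net flow out of slot $k$ is $\ell_k(y_k-x_k)$. By flow decomposition [4], the flow is a sum of cycles and of paths from sources to sinks. We call these paths *transfers*, and let $f_p>0$ be the amount carried by transfer $p$.

**Lemma 3.** *Every transfer, from a source $i$ to a sink $k$, satisfies $x_i<y_i\le y_k<x_k$ and $P(x_k)\le R$. Moreover,*
$$\sum_{i\text{ source}}\ell_i\,(R-P(x_i))\;\le\sum_{k\text{ neutral}}\ell_kP(y_k). \tag{4}$$

*Proof.* Suppose a transfer passes from slot $i'$ through job $j$ to slot $k'$. Then $Y$ runs $j$ in $i'$, and $X$ runs $j$ in $k'$. So $y_{i'}\le y_{k'}$ by (1), and $i'$ is reachable from $k'$. Along the whole transfer, this shows that $y_i\le y_k$ and that $i$ is reachable from $k$. Lemma 2 then gives $i\in U$ and $P(x_k)\le R$.

Every source and every sink is an endpoint of some transfer. So in the sum of Lemma 1, all sources appear, and the terms of sinks are nonpositive. The term of a neutral slot $k$ is at most $\ell_kP(y_k)$. This gives (4). □

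We can now construct the schedule.

**Theorem 2.** *For every power function $P$, every capacity and every initial charge, $(\rho,c)$ is achievable whenever $c\ge F_P(\rho)$.*

*Proof.* For a transfer $p$ from $i$ to $k$, put
$$\lambda_p=\frac{f_p}{y_i-x_i},\qquad \mu_p=\frac{f_p}{x_k-y_k}.$$
The values $\lambda_p$ of the transfers starting at $i$ sum to $\ell_i$. The values $\mu_p$ of the transfers ending at $k$ sum to $\ell_k$. Define
$$u_p=\min\{y_i,\;P^{-1}(P(x_i)+\delta P(x_k))\},\qquad g_p=\lambda_p(y_i-u_p),\qquad v_p=y_k+\frac{g_p}{\mu_p}.$$
Since $x_i\le u_p\le y_i$, we have $0\le g_p\le f_p$ and $v_p\le x_k$.

Starting from $Y$, move $g_p$ units of work along each transfer $p$, and call the result $Z$. Job totals are preserved, and each $Z_{jk}$ lies between $Y_{jk}$ and $X_{jk}$. So $Z$ is an allocation. Its speeds at a source $i$ and at a sink $k$ are the averages
$$z_i=\sum_{p\text{ from }i}\frac{\lambda_p}{\ell_i}\,u_p,\qquad z_k=\sum_{p\text{ to }k}\frac{\mu_p}{\ell_k}\,v_p. \tag{5}$$
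In a neutral slot, $X$, $Y$ and $Z$ have the same speed.

*Recharge rate.* For a transfer $p$ from $i$, Lemma 3 gives $P(u_p)\le P(x_i)+\delta R$. Hence $P(z_i)\le P(x_i)+\delta R$ at every source. In all other slots $Z$ is no faster than $X$. So on any interval $J$, the energy of $Z$ exceeds that of $X$ by at most $\delta R|J|$. Thus $Z$ is feasible at rate $\rho R$.

*Energy.* We claim that each transfer $p$ from $i$ to $k$ satisfies
$$\lambda_pP(u_p)+\mu_pP(v_p)\le c\,\big(\lambda_pP(y_i)+\mu_pP(y_k)\big)+(c-1)\lambda_p\,(R-P(x_i)). \tag{6}$$
If $u_p=y_i$, then $v_p=y_k$, and (6) follows from $c\ge1$ and $P(x_i)\le R$.

Otherwise, apply (2) with $a=x_i$, $b=x_k$ and $T=\lambda_p/(\lambda_p+\mu_p)$. The definitions of $\lambda_p$, $\mu_p$ and $v_p$ give
$$m=Ty_i+(1-T)y_k=Tu_p+(1-T)v_p.$$
By Lemma 3, $m\ge y_i>u_p$. Therefore $u=u_p$ and $v=v_p$, and the inequality $\Phi\le c$ reads
$$TP(u_p)+(1-T)P(v_p)\le cP(m)+(c-1)T\,(P(x_k)-P(x_i)).$$
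Now use $P(m)\le TP(y_i)+(1-T)P(y_k)$ and $P(x_k)\le R$, and multiply by $\lambda_p+\mu_p$. This proves (6).

Let $N$ be the energy of $Y$ in the neutral slots. By (5) and convexity, the energy of $Z$ is at most $N$ plus the sum of the left sides of (6). By (4), the right sides sum to at most $c(E^*-N)+(c-1)N$. So $Z$ uses energy at most $cE^*$. □

For $\rho=2$ we always have $u_p=y_i$, and so $Z=Y$. This recovers the 2-approximation of [1].

## 5 Evaluating the Trade-off

By Theorems 1 and 2, $F_P(\rho)$ is the best possible energy factor when the battery starts empty. We assume $B=0$ in this section. We begin with the worst case over all power functions.

**Theorem 3.** *For $1<\rho\le2$,*
$$\sup_P F_P(\rho)=\frac{\rho^2}{4(\rho-1)}.$$
*In particular, $(c,c)$ is achievable for every power function if and only if $c\ge4/3$.*

*Proof.* Let $c_0=\rho^2/(4\delta)\ge1$. For the upper bound we may assume $u<m$, and scale $P$ so that $P(b)=1$. Put $p=P(m)<1$ and write $u=a+\theta(m-a)$. Then $v=b-\theta(b-m)$. By convexity,
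$$\delta=P(u)-P(a)\le\theta\,(p-P(a))\le\theta p.$$
Using convexity again, and then the AM–GM inequality,
$$P(v)\le1-\theta(1-p)\le\rho-\delta/p\le c_0\,p.$$
Also $P(u)\le p$. So the numerator of $\Phi$ is at most $h+c_0p$, and $\Phi\le c_0$.

For the lower bound we may assume $\rho<2$. Put $p=2\delta/\rho<1$ and take $0<T<1-p$. Let $P$ consist of two linear pieces through $(0,0)$, $(1-T,p)$ and $(1,1)$, with the second piece extended to infinity. This is a power function. With $a=0$ and $b=1$, we get $\theta=\delta/p=\rho/2$ and $P(v)=\rho/2$. By (3),
$$\Phi=\frac{\rho T+(1-T)\rho/2}{T+p},$$
which tends to $\rho/(2p)=c_0$ as $T\to0$.

The last statement follows because $c_0=4/3$ at $\rho=4/3$. □

Next we consider schedules with an optimal recharge rate. For $L>0$, let
$$\Pi(L)=\max_{0\le T\le1}\frac1{T+(1-T)^L}.$$
This function is nondecreasing. For $L>1$ the maximum is at $1-T=L^{-1/(L-1)}$. Hence $\Pi(L)=(1-(L-1)L^{-L/(L-1)})^{-1}$, and $\Pi(L)\sim L/\ln L$ as $L\to\infty$. We write $F_\alpha$ for $F_P$ when $P(s)=s^\alpha$ with $\alpha>1$.

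**Theorem 4.** *Let $g(s)=P(s)/s$ be the energy per unit of work at speed $s$. Then*
$$F_P(1)=\sup_{0<m<b}\frac{b\,g(b)}{m\,g(m)+(b-m)\,g(b)}.$$
*In particular, $F_\alpha(1)=\Pi(\alpha)$.*

*Proof.* For $\rho=1$ we have $u=a$ and $v=b$, so the numerator of $\Phi$ is $P(b)$. Fix $m$ and $b$. Then
$$h=(b-m)\,\frac{P(b)-P(a)}{b-a}\ge(b-m)\,g(b) \tag{7}$$
by convexity, with equality at $a=0$. This proves the formula. For $P(s)=s^\alpha$, substitute $m=(1-T)b$. □

The expression in Theorem 4 is the Pigou bound for selfish routing with latency function $g$ [3, 5].

In the rest of this section $P(s)=s^\alpha$, so by homogeneity we may take $b=1$. The next theorem describes both ends of the curve.

**Theorem 5.** *Let $\alpha>1$.*

1. *For $1\le\rho<2$, put $L=\alpha(1-\delta^{1/\alpha})$. Then $F_\alpha(\rho)\le\rho+\Pi(L)$. If $L>1$, then also $F_\alpha(\rho)\ge(L-\ln L)/(1+\ln L)$.*
2. *For fixed $\alpha$, as $\epsilon\to0^+$,*
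$$F_\alpha(2-\epsilon)=1+(1+o(1))\,\frac{2(\alpha-1)}{27\alpha^2}\,\epsilon^3.$$

*Proof.* For the upper bound in part 1, assume $u<m$. Then $u\ge\delta^{1/\alpha}$. Since $v\le1$ and $L\le\alpha$,
$$\frac mv=1-T+\frac{Tu}v\ge1-\frac{TL}\alpha\ge(1-T)^{L/\alpha}.$$
Since $a\le m$, the denominator of $\Phi$ is at least $T+(1-T)m^\alpha$. So by (3),
$$\Phi\le\frac{\rho T+(1-T)v^\alpha}{T+(1-T)m^\alpha}\le\rho+\frac1{T+(m/v)^\alpha}\le\rho+\Pi(L).$$

For the lower bound, take $a=\delta^{1/\alpha}$ and $T=(\ln L)/L$. Then $m^\alpha=(1-TL/\alpha)^\alpha\le1/L$, so the denominator is at most $(1+\ln L)/L$. Also $u-a\le(2^{1/\alpha}-1)a\le1/\alpha$. Bernoulli's inequality gives
$$v^\alpha\ge1-\alpha(1-v)=1-\frac{\alpha T(u-a)}{1-T}\ge1-\frac T{1-T}.$$
As $h+Tu^\alpha\ge T$, the numerator is at least $1-T$. This proves part 1.

For part 2, put $\gamma=1-(1-\epsilon)^{1/\alpha}\sim\epsilon/\alpha$. Only parameters with $u<m$ matter. For these, $u^\alpha=a^\alpha+1-\epsilon<1$, so $a^\alpha<\epsilon$ and $1-\gamma\le u<m\le v\le1$. Uniformly over these parameters,
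$$T=\frac{1-m}{1-a}=(1+o(1))(1-m)=o(1),$$
and the denominator of $\Phi$ is $1+o(1)$.

In the Taylor expansion of $Tu^\alpha+(1-T)v^\alpha$ around $m$, the linear terms cancel. Moreover,
$$T(m-u)^2+(1-T)(v-m)^2=\frac T{1-T}(m-u)^2.$$
Therefore
$$\Phi-1=(1+o(1))\,\frac{\alpha(\alpha-1)}2\,(1-m)(m-u)^2.$$
Since $(1-m)+(m-u)\le\gamma$, we have $(1-m)(m-u)^2\le4\gamma^3/27$. Equality holds for $a=0$ and $T=\gamma/3$. This proves part 2. □

Part 1 shows that $F_\alpha(\rho)\sim L/\ln L$ whenever $L\to\infty$, uniformly in $\alpha$ and $\rho$. For fixed $\delta\in(0,1)$, the value $L$ increases to $\ln(1/\delta)$ as $\alpha\to\infty$. Hence
$$\sup_{\alpha>1}F_\alpha(1+\delta)\sim\frac{\ln(1/\delta)}{\ln\ln(1/\delta)}\qquad\text{as }\delta\to0^+.$$

Finally, we bound the best common factor under the cube-root rule.

**Theorem 6.** *For $P(s)=s^3$, the pair $(9/8,9/8)$ is achievable and the pair $(11/10,11/10)$ is not.*

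*Proof.* For $\rho=11/10$, take $a=1/4$ and $T=3/10$. Then $m=0.775$ and $u^3=0.115625$, so $u<0.4872$ and $v>0.8983$. The numerator of $\Phi$ is $0.33+0.7v^3>0.837$, and the denominator is less than $0.7608$. Thus $\Phi>1.1$.

Now let $\rho=9/8$ and assume $u<m$. Then $u^3=a^3+1/8$ and $1/2<m<1$. We first show that
$$\frac{(m-u)^2}{m-a}\le\kappa,\qquad\text{where }\kappa=\frac{(m-1/2)^2}{m-1/4}. \tag{8}$$
Note that $\kappa\ge m-2/3$, because $(m-\frac12)^2-(m-\frac14)(m-\frac23)=\frac{1-m}{12}$. There are three cases.

- If $a\le1/4$, then (8) follows from $u\ge1/2$.
- If $a\ge2/3$, then the left side of (8) is at most $m-a\le\kappa$.
- Otherwise $a$ lies between $1/4$ and $a_1=\min\{m,2/3\}$. The convex function $G(t)=m-\sqrt{\kappa(m-t)}$ satisfies $G(1/4)=1/2$ and $G(a_1)\le a_1$. So $G(t)\le\frac25(1+t)$ at both endpoints, and hence at $t=a$. Convexity of the cube, with weights $\frac8{11}$ and $\frac3{11}$, gives $(1+a)^3\le\frac{121}{64}+\frac{121}9a^3\le\frac{125}8u^3$. Thus $G(a)\le\frac25(1+a)\le u$, which is (8).

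The numerator of $\Phi$ exceeds its denominator by
$$Tu^3+(1-T)v^3-m^3=(m-u)(v-m)(u+m+v).$$
Here $v-m=(m-u)(1-m)/(m-a)$ and $u+m+v\le1+2m$. By (7), the denominator is at least $1-m+m^3$. So (8) gives
$$\Phi-1\le\frac{\kappa\,(1-m)(1+2m)}{1-m+m^3}.$$
Substitute $m=(3+\omega)/4$ with $|\omega|\le1$. After clearing denominators, the right side is at most $1/8$ exactly when
$$6-31\omega+93\omega^2+107\omega^3+17\omega^4\ge0.$$
For $\omega\ge0$, this holds because $6-31\omega+93\omega^2$ has negative discriminant. For $-1\le\omega<0$, it holds because $107|\omega|^3\le31|\omega|+93\omega^2$. □

## 6 Schedules that Ignore the Power Function

YDS is computed without reference to $P$, and it is a 2-approximation for the recharge rate under every power function. We show that no rule that ignores $P$ has a better guarantee.

**Theorem 7.** *In the standard model, for every $c<2$ there are an instance with two jobs and two power functions such that no schedule is within a factor $c$ of the optimal recharge rate under both.*

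*Proof.* Let $n\ge2$ and $0<\eta<1$. Job 1 has window $[0,n+\eta]$ and size $n$. Job 2 has window $[1,1+\eta]$ and size $3\eta$. Writing $t^+=\max\{t,0\}$, put
$$P_1(s)=\eta s+(s-1)^+,\qquad P_2(s)=s+(s-2)^+/\eta.$$

Under $P_1$, run job 2 at speed 3, and run job 1 at speed 1 at all other times. Job 1 draws power $\eta$. Job 2 uses energy at most $5\eta$, all of it after time 1. So the optimal rate is at most $6\eta$.

Suppose a schedule $S$, with speed $s(t)$, is within a factor $c$ of this optimum. Then
$$\int(s(t)-1)^+\,dt\le\xi,\qquad\text{where }\xi=12\eta(n+1).$$
So $S$ does at most $n-1+\eta+\xi$ work after time 1, and therefore at least $1-\xi$ work before time 1. Under $P_2$ this work costs at least $1-\xi$, and job 2 costs at least 1. Hence $S$ needs rate at least $(2-\xi)/(1+\eta)$ under $P_2$.

Another schedule idles until time 1, runs job 2 at speed 3, and then runs job 1 at speed $n/(n-1)\le2$. Under $P_2$ it needs rate at most $\max\{1+3\eta,\;n/(n-1)\}$. As $\eta\to0$, the ratio of the two bounds tends to $2(n-1)/n$. This exceeds $c$ for large $n$. □
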